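# How Long Self-Training Remembers: Cutoff vs. a One-Bit Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-norm interpolator that is repeatedly refitted to its own predictions at fresh covariates converges to zero. Shrinking, however, need not destroy information. We determine how many rounds it takes for the *direction* of the model to lose its dependence on the original labels, in total variation. For Gaussian covariates in dimension $p$ with a general well-conditioned covariance, the answer is governed by an explicit spectral ratio $\Lambda$. If $\Lambda<1$, the labels are forgotten abruptly, at round $\log p/\log(1/\Lambda)+O(1)$. If $\Lambda>1$, exactly one bit survives the first $O(\log p)$ rounds, and it lasts for $e^{\Theta(p)}$ rounds. For an isolated critical spike, forgetting takes $\Theta(\sqrt p)$ rounds and follows a universal profile. In the single-spike model, the threshold and the surviving overlap equal those of principal component analysis on one batch. For every non-white bulk, self-training retains a strictly larger overlap.

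## 1 Introduction

Retraining a model on its own outputs removes noise and also erodes signal. Wu, Yang and Sun (2026) quantify both effects in overparameterized linear regression. In their spiked model the risk may fall at first, but it eventually rises to the risk of the zero predictor, whatever the spike strength. They call this *signal forgetting*.

Squared error cannot distinguish a model that has lost its information from one that has merely become small. A small model may still rank and classify test points well, and a single scalar restores its scale. This suggests a different question:

> *For how many rounds can the original labels be detected in a self-trained model, and what part of them survives?*

The recursion of Wu et al. gives a first indication. With spike strength $s$ and aspect ratio $\rho=p/n$, a round multiplies the squared signal by $s^2/(s+\rho-1)^2$ and the inherited noise by $1/\rho$. The first factor is the larger precisely when $s>1+\sqrt\rho$. This is the Baik–Ben Arous–Péché (BBP) threshold of principal component analysis (PCA).

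That comparison is not yet an answer. Deterministic equivalents carry additive errors, which overwhelm an iterate whose norm decays geometrically. They also describe particular statistics, whereas forgetting means that *every* test fails.

We make four contributions. (i) Below a spectral threshold, we prove total-variation cutoff with an explicit location and a bounded window. (ii) Above it, we show that the direction keeps exactly one bit of its initialization for exponentially long, and we compute its overlap with the top eigenvector. (iii) In the critical window, we find the limiting total-variation profile. (iv) We prove a sharp comparison with one-batch PCA. The main tool is a rotation of the unlabeled sample under which a perturbation of the teacher passes to the student almost deterministically.

### Related Work

**Self-training and collapse.** The closest work is Wu et al. (2026), which builds on the distributional results of Han and Xu (2023) and Ildiz et al. (2025). Dohmatob et al. (2024) identified the growth of bias under independent overparameterized designs. Dang et al. (2026) analyze optimal teacher–student mixing on fresh covariates, and Lecoiu et al. (2026) prove an optimality result for repeated distillation on reused ones. These results concern risk. We know of no earlier total-variation analysis of the iteration.

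**PCA and mixing.** The PCA threshold and overlap go back to Baik et al. (2005) and Paul (2007). For general bulks, see Bai and Yao (2012) and Ding and Yang (2021). Dey (2026) finds the BBP constant in the sample complexity of optimally tuned Oja iteration, a different algorithm. Cutoff, a polynomial critical time and metastability are the three regimes of Curie–Weiss Glauber dynamics (Levin et al., 2010; Ding et al., 2009), which guided our statements. Our proofs use neither reversibility nor symmetry between coordinates. They adapt two classical devices: integration by parts in the style of Bismut (1984), and the reverse Poincaré argument (Bakry et al., 2014).

## 2 Preliminaries

### 2.1 The iteration and its memory

Given labels $Y_0=X_0\beta+E_0$ with independent noise $E_0\sim N(0,\sigma^2I_n)$, ridgeless self-training computes
$$\hat\beta_0=X_0^+Y_0,\qquad \hat\beta_t=P_t\hat\beta_{t-1},\qquad P_t=X_t^+X_t .$$
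Here $P_t$ is the orthogonal projection onto the row space of $X_t$. The prediction risk is $\mathcal R(b)=(b-\beta)^\top\Sigma(b-\beta)$.

Under the assumptions below, the directions $V_t=\hat\beta_t/\|\hat\beta_t\|$ form a Markov chain on the unit sphere. Call its kernel $K$, and set
$$d(t)=\sup_{v,v'}\|K^t(v,\cdot)-K^t(v',\cdot)\|_{\rm TV},\qquad d_v(t)=\|K^t(v,\cdot)-K^t(-v,\cdot)\|_{\rm TV}.$$
Both are nonincreasing in $t$. When $d(t)$ is small, no test based on $V_t$ distinguishes any two nonzero initial fits. When $d_v(t)$ is near one, $V_t$ still reveals whether the original labels were negated.

### 2.2 Assumptions

**Assumption 2.1 (Fresh Gaussian batches).** The matrices $X_t\in\mathbb R^{n\times p}$ are independent, with i.i.d. $N(0,\Sigma)$ rows.

**Assumption 2.2 (Conditioning and aspect ratio).** The eigenvalues of $\Sigma$ satisfy $M\ge s_1\ge\dots\ge s_p\ge1/M$, and $1+1/M\le p/n\le M$.

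Both assumptions hold throughout. Coordinates refer to an orthonormal eigenbasis $u_1,\dots,u_p$ of $\Sigma$, so $v_1=u_1^\top v$. Unless indicated otherwise, constants $c,C>0$ depend only on $M$ and a fixed $\gamma\in(0,1/2]$. We take $p$ sufficiently large.

## 3 Warm-up: Memory in the Spiked Covariance Model

We first state what the general theory gives for one spike.

**Corollary 3.1 (Three time scales).** Fix $p/n=\rho>1$, $s\ge1$, $r\ne0$ and $\sigma$. Let $\Sigma=I+(s-1)u_1u_1^\top$ and $\beta=ru_1$.

1. If $s<1+\sqrt\rho$, then $d(t)$ falls from near one to near zero within $O(1)$ rounds of
$$\frac{\log p}{\log\big((s+\rho-1)^2/(\rho s^2)\big)}.$$
2. If $s=1+\sqrt\rho$, then $d(\lfloor\alpha\sqrt p/(\sqrt\rho-1)\rfloor)\to F_0(\alpha)$ for every $\alpha>0$. The profile $F_0$ is defined in Section 4.2.
3. If $s>1+\sqrt\rho$, forgetting takes $e^{\Theta(p)}$ rounds. For any sequence $C\log p\le t\le e^{cp}$, with constants depending on the fixed parameters, we have in probability
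$$(u_1^\top V_t)^2\to\frac{1-\rho/(s-1)^2}{1+\rho/(s-1)},\qquad \min_{a>0}\mathcal R(a\hat\beta_t)\to\frac{\rho}{(s-1)^2}\,\mathcal R(0).$$

**Shrinkage versus loss of information.** Take $s=25$, $\rho=2$ and $r=\sigma=1$, a setting simulated by Wu et al. Their formula gives a best early-stopped risk of about $0.62$ and a long-run risk of $25$. After optimal rescaling, the late iterates have risk $25/288\approx0.087$, and this remains true for exponentially many rounds.

## 4 Main Results

### 4.1 The memory ratio

**Definition 4.1 (Effective parameters).** Let $\tau>0$ solve $\sum_i s_i/(s_i+\tau)=n$, and put
$$q_i=\frac{s_i}{s_i+\tau},\qquad w_i=q_i(1-q_i),\qquad S=\sum_{i=1}^pw_i,\qquad\kappa=q_1.$$
Let $z$ be the unique solution in $(q_2^2,\infty)$ of
$$\Phi(z):=\frac1S\sum_{i\ge2}\frac{w_i^2}{z-q_i^2}=1.$$
The *memory ratio* is $\Lambda=\kappa^2/z$. When $s_1>s_2$, also define
$$\omega=\frac{\sum_{i\ge2}w_i(\kappa^2-q_i)/(\kappa^2-q_i^2)}{\sum_{i\ge2}w_i/(\kappa+q_i)}.$$

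Informally, $\kappa^2$ is the fraction of energy that the top direction retains in one round. The number $z$ is the long-run fraction retained by all other directions together.

### 4.2 Cutoff, persistence and the critical window

**Theorem 4.2 (Cutoff).** Suppose $\Lambda\le1-\gamma$. For every unit $v$ with $v_1\neq0$ and every $1\le t\le\sqrt p$,
$$1-\frac{C}{v_1^2\,p\Lambda^t}\le d_v(t)\le d(t)\le C\sqrt{p\Lambda^t}.$$

Thus forgetting occurs at $\log p/\log(1/\Lambda)+O(1)$. No gap between $s_1$ and $s_2$ is required.

**Theorem 4.3 (A one-bit memory).** Suppose $\Lambda\ge1+\gamma$. There is a probability measure $\pi_+$ on the sphere with $\pi_+(v_1>0)\ge1-e^{-cp}$ such that the following hold for all unit $v$ with $|v_1|\ge\gamma$ and all $t\ge1$. Here $\pi_-$ is the image of $\pi_+$ under $v\mapsto-v$.

(a) $\|K^t(v,\cdot)-\pi_{\operatorname{sign}v_1}\|_{\rm TV}\le C\sqrt p\,e^{-ct}+te^{-cp}$.

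(b) If $V\sim\pi_\pm$, then $(u_1^\top V)^2-\omega\to0$ in probability as $p\to\infty$.

(c) $1-2te^{-cp}\le d_v(t)\le d(t)\le2\exp(-te^{-Cp})$.

After $O(\log p)$ rounds, the labels matter only through the sign of $u_1^\top\hat\beta_0$. This is so even when $\Sigma$ has several strong spikes below the leading one.

For the critical window, let $B$ be a Brownian motion and consider
$$dZ_\alpha=\tfrac12(\theta Z_\alpha-Z_\alpha^3)\,d\alpha+dB_\alpha,\qquad F_\theta(\alpha)=\lim_{L\to\infty}\mathbb P\big(Z>0\text{ on }[0,\alpha]\mid Z_0=L\big).$$
The function $F_\theta$ is positive and continuous, and it decreases from one to zero.

**Theorem 4.4 (Critical profile).** Consider a sequence of models with $s_1-s_2\ge\gamma$ and $\Lambda=1+O(p^{-1/2})$. Put
$$t_*=\frac{s_1}{\tau}\Big(\sum_{i\ge2}\frac{w_i^2}{(z-q_i^2)^2}\Big)^{1/2}\asymp\sqrt p,$$
and suppose $t_*(\Lambda-1)\to\theta$. Then for every $\alpha>0$,
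$$d(\lfloor\alpha t_*\rfloor)\to F_\theta(\alpha).$$
The same limit holds for $d_v$ whenever $p^{1/4}|v_1|\to\infty$.

There is no cutoff here, and the covariance enters only through $t_*$ and $\theta$.

These theorems apply to the labeled fit. If $\|\beta\|$ and $\sigma$ are bounded and $|\beta_1|$ is bounded below, then with probability tending to one, $u_1^\top V_0$ is bounded away from zero and has the sign of $\beta_1$ (Appendix C).

### 4.3 Comparison with PCA

Suppose that $p/n\to\rho$, that $s_1=s$ is fixed, and that the empirical law of $s_2,\dots,s_p$ converges to $\mathsf m$, with $s_2\to\max\operatorname{supp}\mathsf m<s$. Set
$$\omega_{\rm PCA}=\frac{1-\rho\int x^2(s-x)^{-2}\,d\mathsf m(x)}{1+\rho\int x(s-x)^{-1}\,d\mathsf m(x)}.$$
In one batch, the top sample eigenvalue separates from the bulk exactly when $\omega_{\rm PCA}>0$. In that case $\omega_{\rm PCA}$ is the limiting squared overlap of its eigenvector with $u_1$ (Bai and Yao, 2012; Ding and Yang, 2021).

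**Proposition 4.5 (Self-training versus PCA).** In this setting $\omega$ has a limit $\omega_\infty$. Theorem 4.3 applies if $\omega_\infty>0$, and Theorem 4.2 applies if $\omega_\infty<0$. Moreover,
$$\omega_\infty\ge\omega_{\rm PCA},$$
with equality if and only if $\mathsf m$ is a point mass.

For example, with any two-point bulk there is an interval of spikes that produce no outlier in a batch, yet support an exponentially long memory.

## 5 Conclusions and Discussion

The late rise in self-training risk covers two different situations. Below the threshold, the direction of the model loses all dependence on the labels in logarithmic time. Above it, the unlabeled batches maintain an alignment with the top eigenvector, and the labels fix its sign.

Our results concern the direction, and they do not bound the information carried by $\|\hat\beta_t\|$. We do not determine the constant in the exponential lifetime. Tied strong leading spikes, the range $p^{-1/2}\ll|\Lambda-1|\ll1$ and positive ridge penalties also remain open.

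## Appendix A. Technical Lemmas

### A.1 Notation and setup

Assumption 2.2 gives $\tau\asymp q_i\asymp1-q_i\asymp1$ and $S\asymp p$. Since $\Phi(1)<1$, also $z\asymp1$. Define
$$Q=\operatorname{diag}(q),\quad W=\operatorname{diag}(w),\quad T=Q^2+ww^\top/S,\quad\|\delta\|_W^2=\delta^\top W\delta,\quad[a](v)=\sum_ia_iv_i^2.$$
We write $\xi=O_L(\epsilon)$ if $\mathbb E\|\xi\|^k\le C_k\epsilon^k$ for each fixed $k$ and all large $p$.

The matrix $P=P_1$ is distributed as the projection onto $\Sigma^{1/2}O\mathcal U$, where $O$ is Haar on $SO(p)$ and $\mathcal U=\mathbb R^n\times\{0\}$. For a skew matrix $A$, let $D_A$ be differentiation along $e^{\epsilon A}O$. Haar invariance gives $\mathbb E D_A\phi=0$.

For skew $N$, put $\partial_N=D_{\Sigma^{1/2}N\Sigma^{1/2}}$. This moves the range of $P$ by $e^{\epsilon\Sigma N}$, so
$$\partial_NP=(I-P)\Sigma NP-PN\Sigma(I-P).\tag{1}$$
In particular, $O\mapsto P$ is $C$-Lipschitz in Frobenius norm. By concentration on $SO(p)$ (Meckes, 2019, Theorem 5.17), every $L$-Lipschitz function $\phi$ satisfies
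$$\mathbb P(|\phi(P)-\mathbb E\phi(P)|>\epsilon)\le2e^{-cp\epsilon^2/L^2}.\tag{2}$$

Let $v$ be a unit vector, let $\Pi$ project onto $O\mathcal U$, and set $\tilde v=\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$. Testing $v$ against $\Sigma^{1/2}\Pi\tilde v$ gives $\|Pv\|\ge\|\Pi\tilde v\|/M$, and $\|\Pi\tilde v\|^2$ is $\mathrm{Beta}(n/2,(p-n)/2)$. The same argument applies to $\ker P=\Sigma^{-1/2}O\mathcal U^\perp$. Hence
$$\|Pv\|^{-1}+\|(I-P)v\|^{-1}=O_L(1).\tag{3}$$

A *test function* is a $C^1$ function on the sphere, extended to be constant along rays. Thus $Kf(v)=\mathbb Ef(Pv)$ and $\nabla f(v)\cdot v=0$. Test functions with values in $[0,1]$ determine total variation.

Below we differentiate under expectations and integrate by parts. To justify this, insert smooth cutoffs at scale $\eta$ around $Pv=0$ and, where needed, $(I-P)v=0$. All resulting terms are bounded, uniformly in $\eta$, by fixed powers of the left side of (3). We may therefore let $\eta\to0$, uniformly in unit $v$. This also shows that $Kf$ is a test function.

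### A.2 Moments of the projection

The leading terms in the next lemma agree with the deterministic equivalents of Han and Xu (2023). We give a proof because the critical window needs errors smaller than $p^{-1/2}$.

**Lemma A.1.** The matrix $\mathbb EP$ is diagonal, $\mathbb EP_{ii}=q_i+O(1/p)$, and $\mathbb EP_{ij}^2=w_iw_j/S+O(p^{-2})$ for $i\ne j$. For unit $v$,
$$\mathbb E[a](Pv)=[Ta](v)+O(\|a\|_\infty/p).$$

*Proof.* The law of $P$ is invariant under conjugation by diagonal sign matrices. So for diagonal $J$, the off-diagonal entries of $P$ and $PJP$ are centered, and $\mathbb EP_{ij}P_{ik}=0$ for $j\ne k$. By (2), all entries of $P$ and $PJP$ fluctuate by $O_L(p^{-1/2})$ when $J$ is bounded.

**First moments.** With $N=u_iu_j^\top-u_ju_i^\top$, equation (1) gives
$$\partial_NP_{ij}=s_i(1-P_{ii})P_{jj}-s_j(1-P_{jj})P_{ii}+(s_j-s_i)P_{ij}^2 .$$
Writing $m_i=\mathbb EP_{ii}$, we get $s_i(1-m_i)m_j=s_j(1-m_j)m_i+O(1/p)$. Sum over $j$ and use $\sum_jm_j=n$. This yields
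$$m_i=\frac{s_i}{s_i+\tau'}+O(1/p),\qquad\tau'=\frac1n\sum_js_j(1-m_j)\asymp1.$$
Summing over $i$ then gives $\tau'=\tau+O(1/p)$.

**Second moments.** For distinct $i,j,k$ and $N=u_ju_k^\top-u_ku_j^\top$,
$$\begin{aligned}\partial_N(P_{ij}P_{ik})={}&P_{ik}^2\{s_kP_{jj}+s_j(1-P_{jj})\}-P_{ij}^2\{s_jP_{kk}+s_k(1-P_{kk})\}\\&+2(s_k-s_j)P_{ij}P_{jk}P_{ki}.\end{aligned}$$
Multiply by $c_k=\tau/((s_j+\tau)(s_k+\tau))$, sum over $k\ne i,j$, and take expectations. Let $J$ be diagonal, with $J_{kk}=c_k(s_k-s_j)$ for $k\ne i,j$ and zero otherwise. Using $P^2=P$, we obtain
$$\mathbb E[P_{ij}^2\ell]=w_j\,\mathbb E[P_{ii}-P_{ii}^2-P_{ij}^2]+\mathbb E[(P_{jj}-q_j)(PJP)_{ii}]+2\,\mathbb E[P_{ij}(PJP)_{ij}],$$
where $\ell=\sum_{k\ne i,j}c_k\{s_jP_{kk}+s_k(1-P_{kk})\}$.

The right side is $w_iw_j+O(1/p)$. The variable $\ell$ has mean $S+O(1)$ and is $C\sqrt p$-Lipschitz, so $\ell=S+O_L(1)$. The left side is therefore $S\,\mathbb EP_{ij}^2+O(1/p)$.

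Finally, $\mathbb E[a](Pv)=\sum_{i,j}a_iv_j^2\,\mathbb EP_{ij}^2$ and $\mathbb EP_{ii}^2=q_i^2+O(1/p)$. ∎

### A.3 Two rotations of the sample

The first rotation transports a perturbation from teacher to student.

**Lemma A.2 (Transport).** Let $\|v\|=1$, $\|\delta\|_W\le1$ and $\delta^\top Wv=0$. There is a random vector $\xi=O_L(p^{-1/2})$ such that every test function satisfies
$$\nabla Kf(v)\cdot\delta=\mathbb E\big[\nabla f(Pv)\cdot(Q\delta+\xi)\big].$$

*Proof.* Set $a=(\Sigma+\tau I)^{-1}\delta$, $e=Qv/\|Qv\|^2$ and $N=ae^\top-ea^\top$. Since $a^\top Qv=\delta^\top Wv/\tau=0$, we have $NQv=a$. Adding $\mathbb E\,\partial_N[f(Pv)]=0$ to the derivative of $Kf$ gives
$$\nabla Kf(v)\cdot\delta=\mathbb E\big[\nabla f(Pv)\cdot(P\delta+(\partial_NP)v)\big].$$
Let $\zeta=(P-Q)v$. By (1) and the identity $\Sigma(I-Q)=\tau Q$,
$$P\delta+(\partial_NP)v=P\delta+(I-P)\Sigma a-\tau Pa+\xi=Q\delta+\xi,$$
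where $\xi=(I-P)\Sigma N\zeta+PN\Sigma\zeta$. We have
$$\|\xi\|\le C\big(|a^\top\zeta|+|e^\top\zeta|+|a^\top\Sigma\zeta|+|e^\top\Sigma\zeta|\big).$$
Each term is $O_L(p^{-1/2})$ by (2) and Lemma A.1. ∎

The second rotation depends on the sample and removes the perturbation altogether.

**Lemma A.3 (Smoothing).** For unit $v$ and every test function, $\|\nabla Kf(v)\|^2\le Cp\operatorname{Var}f(Pv)$.

*Proof.* Fix a unit $\delta$. Put $b=Pv$, $e=v-b$, and
$$a=\frac{\delta-b\,(b^\top\delta)/\|b\|^2}{e^\top\Sigma e},\qquad N=ae^\top-ea^\top.$$
Then $Nb=0$ and $Pe=0$. Equation (1) gives $P\delta+(\partial_NP)v=b\,(b^\top\delta)/\|b\|^2$, which is orthogonal to $\nabla f(b)$.

Fix a Frobenius-orthonormal basis of the skew matrices. Let $D_j$ be the corresponding derivatives, and let $A_j$ be the coordinates of $\Sigma^{1/2}N\Sigma^{1/2}$. Integration by parts gives
$$\nabla Kf(v)\cdot\delta=-\mathbb E\sum_jA_jD_j[f(Pv)]=\mathbb E[f(Pv)\,\mathcal D],\qquad\mathcal D=\sum_jD_jA_j.$$
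Since $\mathbb E\mathcal D=0$, it suffices to prove $\mathbb E\mathcal D^2\le Cp$.

The Laplacian $\Delta=-\sum_kD_k^2$ on $SO(p)$ commutes with every $D_j$. With the cutoffs in place, solve $\Delta\phi=\mathcal D$. Then
$$\mathbb E\mathcal D^2=-\sum_{j,k}\mathbb E[D_kA_j\,D_kD_j\phi],\qquad\sum_{j,k}\mathbb E(D_kD_j\phi)^2=\mathbb E(\Delta\phi)^2=\mathbb E\mathcal D^2.$$
By Cauchy–Schwarz, $\mathbb E\mathcal D^2\le\mathbb E\sum_{j,k}(D_kA_j)^2$.

The coefficients $A_j$ depend on $O$ only through $b\in\mathbb R^p$. So the matrix $(D_kA_j)$ has rank at most $p$. Its operator norm is at most $C\|b\|^{-1}\|e\|^{-2}$, uniformly in the cutoffs. Now apply (3). ∎

### A.4 Iterating the bounds

**Lemma A.4.** Suppose $c\le h_i\le C$ and $(Th)_i\ge zh_i-C/p$ for all $i$. Define $H=[h]$ and the scale-invariant functions
$$G_f=H\,\|W^{-1/2}\nabla f\|^2,\qquad x(v)=v_1/\sqrt{H(v)}.$$

(i) With $\lambda=\Lambda+Cp^{-1/2}$, we have $G_{Kf}\le\lambda KG_f$. If $0\le f\le1$, then
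$$G_{K^tf}\le\frac{Cp}{\sum_{j=0}^{t-1}\lambda^{-j}}.$$

(ii) For unit $v$, the variable $x'=x(Pv)$ satisfies $x'-\mathbb Ex'=O_L(p^{-1/2})$ and
$$\mathbb Ex'=\frac{\kappa v_1}{\sqrt{[Th](v)}}+O(1/p),\qquad\operatorname{Var}x'=\frac{w_1[w](v)}{S\,[Th](v)}+O\Big(\frac{|v_1|+p^{-1/2}}p\Big).$$

*Proof.* Fix a unit $v$. Let $U=H(Pv)$ and $\bar U=\mathbb EU=[Th](v)+O(1/p)$. Taylor's formula, (2) and (3) give
$$U^{-1/2}=\bar U^{-1/2}-\tfrac12\bar U^{-3/2}(U-\bar U)+O_L(1/p),\qquad U-\bar U=O_L(p^{-1/2}).\tag{4}$$

(i) The maximum of $\nabla Kf(v)\cdot\delta$ over $\|\delta\|_W\le1$ is attained at a multiple of $W^{-1}\nabla Kf(v)$. This vector is $W$-orthogonal to $v$. Lemma A.2, Cauchy–Schwarz and (4) therefore give
$$G_{Kf}(v)\le H(v)\,\mathbb E\Big[\frac{(\kappa+\|\xi\|_W)^2}{U}\Big]\,KG_f(v)\le\lambda KG_f(v).$$
Put $f_j=K^{t-1-j}f$. Telescoping and Lemma A.3 yield
$$\begin{aligned}1\ge K^t(f^2)-(K^tf)^2&=\sum_{j<t}K^j\big(K(f_j^2)-(Kf_j)^2\big)\\&\ge\frac cp\sum_{j<t}K^jG_{K^{t-j}f}\ge\frac cp\sum_{j<t}\lambda^{-j}G_{K^tf}.\end{aligned}$$

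(ii) Write $(Pv)_1=\kappa v_1+\eta+O(1/p)$, where $\eta=O_L(p^{-1/2})$ is centered. Lemma A.1 and sign symmetry give $\operatorname{Var}\eta=w_1[w](v)/S+O(v_1^2/p+p^{-2})$. Multiplying by (4),
$$x'=\bar U^{-1/2}(\kappa v_1+\eta)-\tfrac12\kappa v_1\bar U^{-3/2}(U-\bar U)+O_L(1/p).$$
All three claims follow. ∎

## Appendix B. Proofs in Section 4

Since $K^t(-v,\cdot)$ is the mirror image of $K^t(v,\cdot)$,
$$d_v(t)\ge\big|\mathbb E_v\operatorname{sign}(u_1^\top V_t)\big|.\tag{5}$$

### B.1 Proof of Theorem 4.2

Take $h_i=w_i/(z-q_i^2)$ for every $i$. These numbers are of order one because $z-q_i^2\ge\gamma z$. Also $w^\top h=S+O(1)$, so $(Th)_i=zh_i+O(1/p)$. Thus Lemma A.4 applies.

For $0\le f\le1$ and $t\le\sqrt p$, part (i) gives $G_{K^tf}\le Cp\lambda^{t-1}\le Cp\Lambda^t$. Integrating along a great circle proves the upper bound.

Part (ii) gives $x(V_{t+1})=\sqrt\Lambda\,x(V_t)+O_L(p^{-1/2})$. Summing a geometric series,
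$$x(V_t)=\Lambda^{t/2}x(v)+O_L(p^{-1/2})$$
uniformly in $t$. Chebyshev's inequality and (5) prove the lower bound. ∎

### B.2 Proof of Theorem 4.3

**Step 1: A trapping cone.** Here $\kappa^2-q_2^2\ge\kappa^2-z\ge c$. Set $h_1=0$ and $h_i=w_i/(\kappa^2-q_i^2)$ for $i\ge2$. Let $\mu=w^\top h/S$. Since $(z-q_i^2)/(\kappa^2-q_i^2)\le z/\kappa^2$, we have $\mu\le1/\Lambda$.

Let $T'$ be $T/\kappa^2$ with its first row and column set to zero. For $i\ge2$,
$$(T'h)_i=h_i-(1-\mu)w_i/\kappa^2\le(1-c_0)h_i.\tag{6}$$
For $a$ with $a_1=0$, put $R_a(v)=[a](v)/v_1^2$. Consider the convex cone
$$\mathcal C=\{v:v_1>0,\ R_h(v)\le R\}.$$
Choose the constant $R$ so that $\mathcal C$ contains every unit $v$ with $v_1\ge\gamma$, and so that $(1-c_0)R+w_1/\kappa^2\le R-1$. Unit vectors in $\mathcal C$ satisfy $v_1\ge c$.

Fix $\epsilon\in(0,1)$ and $a$ with $a_1=0$ and $\|a\|_\infty\le C$. For unit $v\in\mathcal C$, Lemma A.1 and (2) show that, outside an event of probability $e^{-c_\epsilon p}$,
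$$(Pv)_1\ge(1-\epsilon)\kappa v_1,\qquad\Big|R_a(Pv)-R_{T'a}(v)-\frac{w_1\,w^\top a}{\kappa^2S}\Big|\le\epsilon.\tag{7}$$
For $a=h$, this implies $Pv\in\mathcal C$. So the chain leaves $\mathcal C$ within $t$ rounds with probability at most $te^{-cp}$. Together with (5), this proves the lower bound in (c).

**Step 2: Contraction inside the cone.** Let $v\in\mathcal C$ be a unit vector, and let $\|\delta\|_W=1$ with $\delta^\top Wv=0$. Bessel's inequality gives
$$w_1\delta_1^2\le1-w_1v_1^2/\|v\|_W^2\le1-c.$$
Since $q_2\le\kappa-c$, it follows that $\|Q\delta\|_W\le(1-c_1)\kappa$.

For $0\le f\le1$, put $L_t=\sup_{v\in\mathcal C}v_1\|W^{-1/2}\nabla K^tf(v)\|$. Lemma A.3 gives $\|\nabla K^tf(b)\|\le C\sqrt p/\|b\|$ for all $b\neq0$ and $t\ge1$.

Apply Lemma A.2 to $K^tf$, and split according to the event (7) with $a=h$ and $\epsilon=c_1/2$. On the event, bound the gradient using $L_t$. Off it, use the global bound, Hölder's inequality and (3). We obtain
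$$L_{t+1}\le\frac{1-c_1+Cp^{-1/2}}{1-c_1/2}\,L_t+e^{-cp},\qquad L_1\le C\sqrt p.$$
By convexity, all unit $v,v'\in\mathcal C$ therefore satisfy
$$\|K^t(v,\cdot)-K^t(v',\cdot)\|_{\rm TV}\le C\sqrt p\,e^{-ct}+e^{-cp}.\tag{8}$$

Define $\pi_+=K^p(u_1,\cdot)$. Step 1 gives $\pi_+(\mathcal C)\ge1-e^{-cp}$. To compare $\pi_+$ with $K^t(v,\cdot)$, run the longer chain for $|t-p|$ rounds. It stays in $\mathcal C$ except with probability $(t+p)e^{-cp}$. Then apply (8) to the remaining $\min(t,p)$ rounds. After decreasing $c$, this proves (a).

**Step 3: The overlap.** The matrix $T'$ is symmetric with nonnegative entries. Hence (6) gives
$$\|T'^ka\|_\infty\le C(1-c_0)^k\|a\|_\infty,\qquad\sum_{j\ge0}w^\top T'^ja=\frac{\kappa^2\,h^\top a}{1-\mu}\quad\text{when }a_1=0.$$
Start the chain at $u_1$ and apply (7) to the last $k$ of its first $p$ rounds. Let $p\to\infty$, then $\epsilon\to0$, then $k\to\infty$. For $a=(0,1,\dots,1)$ this yields
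$$\frac1{(u_1^\top V_p)^2}-1=\frac{w_1\sum_ih_i}{S(1-\mu)}+o_{\mathbb P}(1).$$
Now $S(1-\mu)=w_1+\sum_ih_i(\kappa^2-q_i)\asymp p$ and $w_1=\kappa-\kappa^2$. The squared overlap is therefore
$$\frac{\sum_ih_i(\kappa^2-q_i)}{\sum_ih_i(\kappa-q_i)}+o_{\mathbb P}(1)=\omega+o_{\mathbb P}(1).$$

**Step 4: Eventual forgetting.** Let $v,e$ be unit vectors with $v^\top e\ge1/4$. Choose a unit $e'\perp e$ such that $v\in\operatorname{span}(e,e')$. The vectors $\Sigma^{-1/2}e$ and $\Sigma^{1/2}e'$ are orthogonal. After normalization, $O^\top$ maps them to a uniformly random orthonormal pair.

By a covering bound in $\mathbb R^{2p}$, this pair lies within $\epsilon$ of a prescribed orthonormal pair in $\mathcal U\times\mathcal U^\perp$ with probability at least $(c\epsilon)^{2p}$. On that event, $\|Pe-e\|+\|Pe'\|\le C\epsilon$. Taking $\epsilon$ to be a small constant shows that $Pv/\|Pv\|$ is within $1/4$ of $e$ with probability at least $e^{-Cp}$.

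Divide a shortest arc from any $v$ to $u_1$ into three equal pieces, and apply this estimate three times. We get $K^3(v,\mathcal C)\ge e^{-Cp}$. Then (8) gives $d(p+3)\le1-e^{-Cp}/2$. The inequality $d(t+t')\le d(t)d(t')$ completes the proof of (c). ∎

### B.3 Proof of Theorem 4.4

In this proof, constants may also depend on $\sup_p\sqrt p\,|\Lambda-1|$.

**The profile.** Let $\Psi(y)=y^4/4-\theta y^2/2$. From $L$, the mean time for $Z$ to hit zero is
$$2\int_0^Le^{\Psi(y)}\int_y^\infty e^{-\Psi(y')}\,dy'\,dy.$$
This is bounded in $L$, so $F_\theta(\infty)=0$. For $L>1$, the hitting time is the time to reach $1$ plus an independent passage time from $1$ to $0$. The latter is positive, unbounded and has no atoms. Hence $F_\theta$ is positive and continuous, with $F_\theta(0+)=1$.

**The slow coordinate.** Take $h_1=1$ and $h_i=w_i/(z-q_i^2)\asymp1$ for $i\ge2$. Then $(Th)_1=\kappa+O(1/p)$, and $(Th)_i=zh_i+O(1/p)$ for $i\ge2$. Lemma A.4 applies, $|x|\le1$, and
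$$\mathbb Ex'=\frac{\sqrt\Lambda\,x}{\sqrt{1+bx^2}}+O(1/p),\qquad b:=\frac{\kappa-z}z=\frac\tau{s_1}+O(p^{-1/2}).\tag{9}$$
Put $\nu=(\sum_{i\ge2}h_i^2)^{1/2}$ and $y(v)=\sqrt\nu\,x(v)$. Then $t_*=\nu s_1/\tau$.

**Step 1: Diffusion limit.** *If $y(V_0)\to y_0\in\mathbb R$, then $y(V_{\lfloor\alpha t_*\rfloor})$ converges weakly, as a process, to $Z$ started at $y_0$.*

On any set $\{|y|\le L\}$, the increments of $y$ are $O_L(p^{-1/4})$. By (9) and Lemma A.4(ii), their conditional mean and variance are
$$\frac{\theta y-y^3+o(1)}{2t_*}\qquad\text{and}\qquad\frac1{t_*}\Big(\frac{\nu^2[w]}{SH}+o(1)\Big).$$

We show that the last bracket averages to one. Set $a_1=k_1=0$, and for $i\ge2$ set
$$a_i=\nu^2w_i/S-h_i,\qquad k_i=a_i/(z-q_i^2).$$
Then $\nu^2[w]/(SH)=1+[a]/H+O(x^2)$. Since $w^\top k=\sum_{i\ge2}h_ia_i=0$, we have $Tk=zk-a$. By Lemma A.1 and (4), the bounded function $\psi=[k]/H$ satisfies
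$$K\psi-\psi=-\frac{[a]}{zH}+O(x^2+p^{-1/2}).$$
Sum this over at most $O(t_*)$ rounds, stopping when $|y|>L$. The left side is a bounded telescoping term plus a martingale with bounded increments. So the partial sums of $[a]/H$ are uniformly $o_{\mathbb P}(t_*)$.

Thus, up to the exit from any bounded interval, the cumulative conditional means and variances differ by $o_{\mathbb P}(1)$ from the integrated coefficients of $Z$. The largest jump vanishes in $L^2$, because the fourth moments of the jumps sum to $O(p^{-1/2})$. The equation for $Z$ is well posed. These are the hypotheses of Ethier and Kurtz (1986, Theorem 7.4.1), which gives the claim. By a subsequence argument, the approximation is uniform over starting points with bounded $y$.

**Step 2: Tightness from any start.** Let $e_t=\mathbb Ex(V_t)^2$. Equation (9), the variance bound and Jensen's inequality give
$$e_{t+1}\le\frac{\Lambda e_t}{1+be_t}+\frac Cp.\tag{10}$$
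The right side increases with $e_t$. For a large constant $C_1$, it is at most $e_t/(1+ce_t)$ whenever $C_1p^{-1/2}\le e_t\le1$. Hence $e_t\le C(1/t+p^{-1/2})$. For each $\epsilon>0$, the variable $y(V_{\lfloor\epsilon t_*\rfloor})$ is therefore tight, uniformly in $V_0$.

**Step 3: The other coordinates contract.** Let $m=\lceil\log^2p\rceil$, and let $g$ be a test function with $G_g\le1$. Then $G_{K^jg}\le2$ for $j\le m$. Define $\Gamma_j\ge0$ by
$$\Gamma_j^2=H\sum_{i\ge2}\frac{(\nabla K^jg)_i^2}{w_i}.$$

Fix a unit $v$ and a vector $\delta$ with $\delta_1=0$ and $\|\delta\|_W=1$. Subtract from $\delta$ its $W$-orthogonal projection onto $v$, and call the result $\tilde\delta$. Test functions have the same derivative at $v$ along $\delta$ and $\tilde\delta$. The first coordinate of $Q\tilde\delta$ is $O(|v_1|)$, and the remaining part has $W$-norm at most $q_2$.

Since $q_2/\sqrt z\le1-c$, the argument of Lemma A.4(i) gives
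$$\Gamma_{j+1}\le(1-c)(K\Gamma_j^2)^{1/2}+C(|x|+p^{-1/2}).$$
By (10), $K^j(x^2)\le2x^2+Cj/p$ for $j\le m$. Iterating with Minkowski's inequality gives $\Gamma_m\le C(|x|+p^{-1/2})$.

Now let $v,v'$ be unit vectors with $|v_1|,|v_1'|\le1/2$. Join them by an arc with constant first coordinate, followed by a meridian. Using $\Gamma_m$ on the first arc and $G_{K^mg}$ on the second,
$$|K^mg(v)-K^mg(v')|\le C|v_1-v_1'|+C(|v_1|+p^{-1/2})\|v-v'\|.\tag{11}$$

**Step 4: Only the slow coordinate is remembered.** *If $y(v)$ and $y(v')$ have the same finite limit and $t\ge\epsilon t_*$ for a fixed $\epsilon>0$, then $\|K^t(v,\cdot)-K^t(v',\cdot)\|_{\rm TV}\to0$.*

Here $v_1,v_1'=O(p^{-1/4})$. By (11) and Kantorovich duality, the two chains can be coupled at round $m$ so that $\mathbb E\|V_m-V_m'\|=O(p^{-1/4})$. Since $m=o(t_*)$, Step 1 shows that $y(V_m)$ and $y(V_m')$ converge in probability to the common limit. From $v_1=y\sqrt{H/\nu}$ we deduce
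$$u_1^\top V_m=O_{\mathbb P}(p^{-1/4}),\qquad u_1^\top(V_m-V_m')=o_{\mathbb P}(p^{-1/4}).$$

For $0\le f\le1$, Lemma A.4(i) gives $G_{K^{t-2m}f}\le C_\epsilon\sqrt p$. Apply (11) again, to a multiple of $K^{t-2m}f$. It follows that
$$|K^{t-m}f(V_m)-K^{t-m}f(V_m')|\le\min\{1,o_{\mathbb P}(1)\},$$
with a bound that does not depend on $f$. Taking expectations proves the claim.

**Step 5: Upper bound.** Any two copies of $Z$ can be coupled to agree at time $\alpha$ with probability at least $1-F_\theta(\alpha)$. To see this, choose $L$ larger than both starting points in absolute value, and run $Z^+$ from $L$. Let $Z^-=-Z^+$ until zero is hit, and $Z^-=Z^+$ afterwards. Each given copy runs independently until it meets $Z^+$ or $Z^-$, and then follows that path. By continuity, all four paths agree once $Z^+$ has hit zero.

Take any two sequences of starting points for the chain, and fix $\epsilon<\alpha/2$. By Steps 1 and 2, along a subsequence the two laws of $y$ at round $\lfloor(\alpha-\epsilon)t_*\rfloor$ converge to laws of $Z_{\alpha-2\epsilon}$ from two initial distributions.

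We can therefore couple the chains at that round so that their $y$-coordinates converge jointly to a pair that agrees with probability at least $1-F_\theta(\alpha-2\epsilon)$. Apply Step 4 to the remaining rounds, using a Skorokhod representation. This gives
$$\limsup d(\lfloor\alpha t_*\rfloor)\le F_\theta(\alpha-2\epsilon).$$
Now let $\epsilon\to0$.

**Step 6: Lower bound.** By symmetry, assume $y(v)\to+\infty$. Fix $L>0$, put $t=\lfloor\alpha t_*\rfloor$, and stop the chain when $y\le L$ for the first time. If this has not happened by round $t$, then $y(V_t)>0$.

With probability tending to one, all centered increments of $y$ up to round $t$ are $o(1)$. The main term in (9) is increasing in $x$. So if the chain is stopped by round $t$, the stopped value is $L+o(1)$.

By symmetry of $Z$, for every $\alpha'\le\alpha$,
$$\mathbb E_L\operatorname{sign}Z_{\alpha'}=\mathbb P_L(Z>0\text{ on }[0,\alpha'])\ge\mathbb P_L(Z>0\text{ on }[0,\alpha]),$$
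and $Z_{\alpha'}$ has no atom at zero. The strong Markov property, Step 1 and (5) now give
$$\liminf d_v(t)\ge\mathbb P_L(Z>0\text{ on }[0,\alpha]).$$
Let $L\to\infty$ and use $d_v\le d$. ∎

### B.4 Proof of Proposition 4.5

The parameters $\tau$ and $\kappa$ converge. The numerator of $\omega$ equals $S(1-\Phi(\kappa^2))-w_1$, and its denominator is of order $p$. The function $\Phi$ is decreasing and uniformly Lipschitz near $\kappa^2$. So if $\omega_\infty\ne0$, then $\kappa^2-z$ eventually has the sign of $\omega_\infty$ and is bounded away from zero.

Pass to the limiting parameters. Write $q=x/(x+\tau)$, $w=q(1-q)$ and $\varphi(q)=(\kappa^2-q)/(\kappa-q)$. We have
$$\frac1\rho=\int q\,d\mathsf m,\qquad\frac x{s-x}=\frac{q(1-\kappa)}{\kappa-q},\qquad(\kappa-q)^2-q(1-\kappa)^2=(1-q)(\kappa^2-q).$$
Substitution gives
$$\omega_\infty=\frac{\int\varphi\,\frac w{\kappa+q}\,d\mathsf m}{\int\frac w{\kappa+q}\,d\mathsf m},\qquad\omega_{\rm PCA}=\frac{\int\varphi\,\frac w{\kappa-q}\,d\mathsf m}{\int\frac w{\kappa-q}\,d\mathsf m}.$$
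Both are averages of the strictly decreasing function $\varphi(q)=1-\kappa(1-\kappa)/(\kappa-q)$. The second weight is the first multiplied by the strictly increasing function $(\kappa+q)/(\kappa-q)$. Chebyshev's covariance inequality gives $\omega_\infty\ge\omega_{\rm PCA}$, with equality exactly when $q$ is constant $\mathsf m$-almost surely. ∎

## Appendix C. Proofs in Section 3

**The initial fit.** We have $\hat\beta_0=P_0\beta+X_0^+E_0$. Since $p/n\ge1+1/M$, the smallest singular value of $X_0$ is at least $c\sqrt n$ with probability tending to one. So for bounded $\|\beta\|$ and $\sigma$, the norm $\|\hat\beta_0\|$ is bounded by a constant with probability tending to one, and $u_1^\top X_0^+E_0=o_{\mathbb P}(1)$. Lemma A.1 and (2) then give $u_1^\top\hat\beta_0=\kappa\beta_1+o_{\mathbb P}(1)$. This proves the claim at the end of Section 4.2.

**Proof of Corollary 3.1.** In the spiked model, up to errors $O(1/p)$,
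$$\tau=\rho-1,\qquad q_2=\dots=q_p=z=\frac1\rho,\qquad\Lambda=\frac{\rho s^2}{(s+\rho-1)^2}.$$
The last expression increases with $s$ and equals one at $s=1+\sqrt\rho$. Part 1 follows from Theorem 4.2. At the threshold, $t_*\sim\sqrt p/(\sqrt\rho-1)$ and $\theta=0$. Part 2 then follows from Theorem 4.4, since $d$ is monotone and $F_0$ is continuous.

Above the threshold, Theorem 4.3 applies conditionally on the initial fit, and
$$\omega=\frac{\kappa^2-q_2}{\kappa-q_2}\to\frac{(s-1)^2-\rho}{(s-1)(s-1+\rho)}.$$
For a unit vector $v$ with $rv_1>0$, minimizing a quadratic gives
$$\min_{a>0}\mathcal R(av)=r^2s\,\frac{1-v_1^2}{1+(s-1)v_1^2}.$$
Substituting the limit of $\omega$ for $v_1^2$ gives $r^2s\rho/(s-1)^2$. Since $\mathcal R(0)=r^2s$, part 3 follows. ∎
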